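\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\Rad}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

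\title{Lossless Convexification of Message-Passing Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convexification makes a graph neural network tractable to train by enlarging its hypothesis class, and the enlargement costs samples. For two-layer graph convolutional networks (GCNs), Cohen, Agmon and Shaham state an excess risk of $C/\sqrt m$, where $C$ is exponential in the filter norm for their non-polynomial activations. We show that this cost can be made arbitrarily small. Fix a norm-bounded message-passing architecture $\cF$ with analytic nonlinearities, of any depth and unlimited width, and fix $\eta>0$. We give a polynomial-time algorithm whose excess risk, for every distribution and every convex $M$-Lipschitz loss, is at most $2M\Rad_m(\cF)+\eta M/\sqrt m$. Here $\Rad_m(\cF)$ is the Rademacher complexity of the \emph{original} networks, so the first term is the classical guarantee for exact non-convex training. The result covers nonlinear edge messages, gates, and local and global softmax attention. For $\tanh$ GCNs with $L$ layers and filter norm $R$, it yields the minimax rate $R^L/\sqrt m$ up to a factor $O(\sqrt{L\log(K+2)})$, where $K$ is the number of hops. We also show that no statistical query learner is efficient for all filter norms when the activation is continuous but not analytic.
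\end{abstract}

\section{INTRODUCTION}
A message-passing network trained to global optimality on $m$ samples has expected excess risk at most $2M\Rad_m(\cF)$, where $M$ is the Lipschitz constant of the loss and $\Rad_m(\cF)$ is the Rademacher complexity of the architecture \citep{bm}. Global optimization is intractable in general. \citet{cas}, following \citet{zlw}, therefore relax the filters of a graph convolutional network (GCN) to a reproducing kernel Hilbert space (RKHS) and solve a convex problem. Their main theorem bounds the excess risk over the best two-layer GCN by $C/\sqrt m$.

That bound measures the relaxed class, which is much larger than the original one. For the sinusoid with filter norm $R$, their estimate of $C$ is $e^{O(R^2)}$, while the networks themselves have complexity $O(R/\sqrt m)$. The theorem also treats a single convolution and requires an entire activation. A bound across all layers is left open, and the gated and attention models in their experiments have no guarantee.

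In this paper, we show that convexification can be \textbf{\textit{statistically lossless}}. For every fixed analytic architecture and every $\eta>0$, we compute in polynomial time a predictor with
\[
\text{expected excess risk}\ \le\ 2M\Rad_m(\cF)+\frac{\eta M}{\sqrt m}
\]
(Theorem~\ref{thm:main}). The inequality holds for every $m$, every graph size and every input dimension. The complexity is taken under the actual input distribution, so any bound on it becomes a guarantee for an efficient learner. The depth is any constant, the widths are unrestricted, and the layers may use gates and softmax attention. The parameter $\eta$ affects only the constant factor in the running time. For entire activations, which include all those of \citet{cas}, the exponent of the running time is an absolute constant.

The proof splits a network into a polynomial network and a remainder. For polynomial networks, linear optimization becomes tractable after adding an arbitrarily \emph{small} RKHS ball. The remainder is small in a Banach algebra spanned by tree patterns, and we relax it by semidefinite programs. The algebra is fixed before the accuracy of the polynomial is chosen. Hence the constant lost in the second relaxation, however large, multiplies a quantity that we can send to zero.

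\section{RELATED WORK}
\textbf{Kernel Relaxations.} \citet{sss} learn one sigmoid neuron of slope $R$ from $\exp(O(R\log(R/\eps)))$ samples, although $O(R^2/\eps^2)$ suffice without a time limit. \citet{zlj} embed deep networks with suitable entire activations in a recursive RKHS, whose radius is an iterated exponential for activations such as $\operatorname{erf}$. \citet{zlw} add parameter sharing through the nuclear norm, and \citet{cas} carry this over to graphs. Polynomial approximation extends kernel methods to sigmoid and ReLU networks \citep{gkkt,ckls}. In each case the sample bound is governed by the radius of the enclosing ball. Proposition~\ref{prop:kernel} shows that this radius must be exponential.

\textbf{Convex Neural Networks.} \citet{bach} trains infinitely wide networks by conditional gradients and asks whether the linear step has a tractable relaxation that preserves the generalization bound. We follow this program and carry it out for analytic architectures. His question concerns ReLU-type units, for which we do not settle it. \citet{zlwj} learn deep networks properly, in time exponential in a power of $1/\eps$.

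\textbf{Guarantees for GNNs.} The Rademacher bounds of \citet{gjj} and the oracle inequality of \citet{cdks} are statistical and do not provide a training algorithm. The graph tangent kernel of \citet{du} learns certain smooth shallow targets. \citet{kiani} prove statistical query lower bounds for GNNs.

\textbf{Techniques We Borrow.} Layer-wise sparsification by Maurey's lemma is used by \citet{zlwj}. Maximizing a tensor up to a fraction of its Frobenius norm goes back to \citet{dkkv}. Enumerating short combinations of examples is due to \citet{bds}, and the perceptron form of this cover to \citet{tz}. Our algebra is a tree-indexed relative of the spectral norm of \citet{barron}, and Lemma~\ref{lem:calculus} is modelled on the Wiener--L\'evy theorem. Describing message passing by functions of node pairs is standard \citep{gr}.

\textbf{Notations.} Vector norms are Euclidean unless indicated. The pairing $\ip wx=\sum_lw_lx_l$ is bilinear, also for complex $w$. We write $\aconv(\cC)=\conv(\cC\cup-\cC)$. Sums of classes are Minkowski sums.

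\section{PRELIMINARIES}
An \emph{input} $\xi=(\cX,\cS_1,\dots,\cS_K,\pi)$ lives on at most $n$ \emph{sites}, such as the nodes of a graph or its pairs of nodes. The rows $x_i\in\R^F$ of $\cX$, the shift operators $\cS_k$ and the pooling vector $\pi$ satisfy
\[
\|x_i\|\le1,\qquad \max_i\sum_j|[\cS_k]_{ij}|\le1,\qquad\|\pi\|_1\le1 .
\]
Other constant bounds can be absorbed into the weights. We set $\cS_0=I$ and fix an arbitrary set of admissible inputs. A \emph{signal} is a bounded function $h(\xi,i)$ of an admissible input and a site. Its pooled value is $\bar h(\xi)=\sum_i\pi_ih(\xi,i)$.

A \emph{gate} $\Gamma(h_1,\dots,h_r)$ is a fixed formula built from its arguments, real constants, sums, entrywise products, the shifts $\cS_k$, and entrywise activations. Each occurrence of an activation $\sigma$ comes with a compact interval $I$, near which $\sigma$ is real-analytic. An \textbf{analytic architecture} is a class $\cC$ of signals obtained by finitely many uses of the following rules:
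\begin{enumerate}
\item the input class $\cC_0=\{\cX w:\|w\|\le1\}$;
\item a linear layer of unlimited width, $\aconv(\cC_1\cup\dots\cup\cC_r)$;
\item a gate layer, $\{\Gamma(h_1,\dots,h_r):h_t\in\cC_t\}$.
\end{enumerate}
The argument of each activation must stay in its interval. If $\sigma$ is analytic on $\R$, as are $\tanh$, the sigmoid, softplus and GELU, this holds for $I$ large enough. The \emph{weights} of a network are the vectors chosen in rule 1 and the coefficients chosen in rule 2. The hypothesis class is $\cF=\{\bar h:h\in\cC\}$. A constant \emph{depends only on the architecture} if it depends only on $K$ and the finite expression above, and not on $n$, $F$ or the admissible set.

\textbf{Graph Convolutional Networks.} Take nodes as sites, $\cS_k=\cS^k$, and
\begin{equation}\label{eq:gcn}
\cC_\ell=\sigma\Big(R\cdot\aconv\bigcup_{k=0}^K\cS_k\cC_{\ell-1}\Big),\qquad \cF_{\rm gcn}=\{\bar h:h\in\aconv\cC_L\}.
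\end{equation}
These are the networks $\cX_\ell=\sigma(\sum_k\cS^k\cX_{\ell-1}\mathcal A_{\ell k})$ of any widths, followed by a linear head of $\ell_1$-norm at most one. Their filter columns satisfy $\sum_k\|\mathbf a^f_{1k}\|_2\le R$, and $\sum_k\|\mathbf a^f_{\ell k}\|_1\le R$ for $\ell\ge2$. Networks with fixed widths and bounded Euclidean column norms are included for a suitable $R$.

\textbf{Edge Messages, Gates and Attention.} Take ordered pairs $(i,j)$ as sites, with the features of node $i$ and edge $ij$, and pool on the diagonal. One shift is the transposition $h^\top(i,j)=h(j,i)$. The others have the form $(Ph)(i,j)=\sum_lP_{il}h(i,l)$ with $P$ row-stochastic, for example a neighborhood average or a global average. Then $P\sigma(h_1+h_2^\top)$ aggregates nonlinear messages, and $P(\sigma(h_1+h_2^\top)h_3^\top)$ is a gated convolution. Softmax attention with scores $h$ and values $v$ is the gate
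\[
\Gamma(h,v)=P(e^hv^\top)\big/P(e^h).
\]
If $|h|\le B$, the denominator lies in $[e^{-B},e^B]$, where $1/t$ is analytic. No smallness of $B$ is needed. The scores may be additive or of dot-product type, so graph attention networks and graph transformers with analytic activations are covered.

\subsection{Training Message-Passing Networks}
We observe i.i.d.\ pairs $(\xi_j,y_j)_{j=1}^m$ from an arbitrary distribution. The loss $J(t,y)$ is convex and $M$-Lipschitz in the real score $t$, and $\E|J(0,y)|<\infty$. In binary classification, $t$ is the difference of the two logits. The risk is $\mathcal L(f)=\E J(f(\xi),y)$ and its empirical version is $\hat{\mathcal L}(f)$. With independent uniform signs $\varsigma_j$, define
\[
\Rad_m(\cE)=\E_{z,\varsigma}\sup_{g\in\cE}\frac1m\sum_{j=1}^m\varsigma_jg(z_j),\qquad
c(\cE)=\sup_{N,\,z_1,\dots,z_N}\E_\varsigma\sup_{g\in\cE}\frac1{\sqrt N}\sum_{j=1}^N\varsigma_jg(z_j),
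\]
where the $z_j$ in $\Rad_m$ are i.i.d.\ inputs. Thus $\Rad_m(\cE)\le c(\cE)/\sqrt m$. We call $\cE$ \emph{$\gamma$-small} if $c(\cE)\le\gamma$ and all its members are bounded by $\gamma$.

\begin{remark}
For $K\ge1$, the theorem of \citet{cas} needs a correction, because their relaxed filter is additive over hops. Take one edge with independent uniform features $x_1,x_2\in\{\pm1\}$, label $y=x_1x_2$ and mean pooling. A hop-additive score is affine in $(x_1,x_2)$. By convexity and the symmetry $x\mapsto-x$, its logistic risk is at least $\log2$. A GCN with $\sigma(t)=t^2$ computes a positive multiple of $(x_1+x_2)^2-(x_1-x_2)^2=4y$, which has smaller risk. Applying the kernel to the concatenated hops removes this obstruction. Our proofs do not use their theorem.
\end{remark}

\section{LOSSLESS CONVEXIFICATION}
Conditional gradient methods access a class only through linear optimization. We allow the answer to lie in a slightly different class. An \emph{oracle for $(\cU,\cE)$} receives points $z_1,\dots,z_N$, weights $\alpha$ with $\|\alpha\|_1\le1$, and $\eps\in(0,1)$. It returns $g\in\cE$, in a form that can be evaluated at new points, such that
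\begin{equation}\label{eq:oracle}
\sum_j\alpha_jg(z_j)\ge\sup_{f\in\cU}\sum_j\alpha_jf(z_j)-\eps .
\end{equation}
The class $\cE$ must not depend on the points. We first construct oracles for polynomial activations, and then for the remainder that separates them from analytic ones.

\subsection{\textit{Polynomial} Activation Functions}
In Appendix~\ref{app:poly}, we prove:
\begin{lemma}\label{lem:poly}
Let $\cF'$ be the hypothesis class of an architecture with polynomial activations, and let $\gamma>0$. There are a $\gamma$-small class $\mathcal B$ and an oracle for $(\cF',\cF'+\mathcal B)$ with running time $C\cdot(NnF)^{O(1)}$. The exponent is absolute, and $C$ depends only on the architecture and $\gamma$.
\end{lemma}

\subsection{\textit{Analytic} Activation Functions}
A uniform approximation error of $\gamma$ would cost $\gamma$ in risk, whereas we can afford only $\gamma/\sqrt m$. The remainder must therefore be learned as well, which calls for a stronger norm.

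\textbf{Patterns and Atoms.} A \emph{dictionary} $\cD$ is a finite list of feature maps $\varphi(\xi,i)$ with values in real Euclidean unit balls. It contains the input features $x$. A \emph{pattern} $T$ is a finite ordered rooted tree whose edges are labelled by shifts and whose vertices carry finitely many \emph{marks}. Each mark names some $\varphi\in\cD$ and is either linear or exponential. The size $|T|$ is the number of edges plus the number of marks. Viewing marks as pendant edges shows that there are at most $C_0^s$ patterns of size $s$, where $C_0=4(K+2|\cD|)$.

To obtain an \emph{atom} of $T$, assign a signal to each mark:
\begin{itemize}
\item a linear mark receives $\ip w\varphi$, with $w$ real and $\|w\|\le1$;
\item an exponential mark receives $e^{\ip w\varphi}$, with $w$ complex, $\|w\|\le1$, and $\re\ip w\varphi\le0$ at all sites of all admissible inputs.
\end{itemize}
The value of a vertex is the product of its marks and of $\cS_k(\text{value of the child})$ over its children, where $\cS_k$ labels the edge to the child. The atom is the value of the root, and it is bounded by one. For $\rho>0$, set
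\[
\|h\|_{\cD,\rho}=\inf\Big\{\sum_{t=1}^\infty|c_t|e^{\rho|T_t|}:\ h=\sum_{t=1}^\infty c_ta_t,\ c_t\in\mathbb C,\ a_t\text{ an atom of }T_t\Big\}.
\]
The next lemma is proved in Appendix~\ref{app:surrogate}. Its essential feature is that $\cD$ and $\rho$ do not depend on $\gamma$.

\begin{lemma}\label{lem:surrogate}
For every analytic architecture there are a dictionary $\cD$, computable in time $\poly(n,F)$, and constants $\rho\in(0,1]$ and $B$ with the following properties. Every $h\in\cC$ has $\|h\|_{\cD,\rho}\le B$. For every $\gamma>0$, the activations can be replaced by real polynomials so that $\|h-h'\|_{\cD,\rho}<\gamma$ whenever $h$ and $h'$ are the original and the polynomial network with the same weights. The numbers $|\cD|,\rho,B$ depend only on the architecture, and the polynomials only on the architecture and $\gamma$.

If all activations are entire, one may instead take $\cD=\{x\}$, any fixed $\rho>0$, and linear marks only.
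\end{lemma}

\textbf{Relaxing One Pattern.} Once the vertices of a pattern are placed at sites, the product of its marks is a linear form times an exponential. Appendix~\ref{app:atom} relaxes such functions.

\begin{lemma}\label{lem:atom}
Let $\Psi,\psi$ map a set $\Omega$ into real Euclidean unit balls, and let $s\ge1$ and $\delta\in(0,1]$. Let $\cU$ consist of the functions
\[
\re\big(\theta\ip a\Psi e^{s\ip w\psi}\big),\qquad\theta\in\{\pm1,\pm\ii\},\quad\|a\|,\|w\|\le1,\quad\re\ip w\psi\le0\text{ on }\Omega,
\]
with $a$ real and $w$ complex. Put $D_s=240\,s\,\delta^{-1/2}e^{2s\sqrt\delta}$. Then $\cU$ is $D_s$-small, and there is a $D_s$-small class $\cE\ni0$ with an oracle for $(\cU,\cE)$. Given the Gram matrices of $\Psi$ and $\psi$, the oracle runs in time $(4N+1)^{\lceil2/\delta^2\rceil}\poly(N,s,\log(1/\eps))$.
\end{lemma}

\textbf{Relaxing the Remainder.} For small $\delta$, the growth of $D_s$ is dominated by the weight $e^{\rho s}$ in the norm. A pattern may have $n^{|T|+1}$ placements, so we sample them. Appendix~\ref{app:tail} proves:

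\begin{lemma}\label{lem:tail}
Fix $\cD$ and $\rho$ as in Lemma~\ref{lem:surrogate}. There is a constant $C_1$, depending only on $K,|\cD|,\rho$, such that the following holds for every $m$ and $\gamma\in(0,1/2]$. One can augment an input with random data to $z=(\xi,\omega)$, define a class $\cE_\gamma$ of functions of $z$, and associate a function $\tilde\tau(z)$ to each real signal $\tau$ with $\|\tau\|_{\cD,\rho}<\gamma$, so that:
\begin{enumerate}
\item[(a)] $\E_\omega|\tilde\tau(\xi,\omega)-\bar\tau(\xi)|\le2\gamma/\sqrt m$ for every $\xi$;
\item[(b)] both $\cE_\gamma$ and the class $\mathcal Z_\gamma$ of all these $\bar\tau$ are $C_1\gamma$-small;
\item[(c)] the augmentation, and an oracle for $(\{\tilde\tau\},\cE_\gamma)$ on $m$ points, take time $\poly(m,n,F,\log(1/\eps))$, independently of $\gamma$.
\end{enumerate}
With $\cD=\{x\}$, linear marks only and $\rho=\log C_0$, the exponent in (c) is absolute.
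\end{lemma}

\subsection{The Algorithm for Learning Multi-Layer Networks}
Algorithm~\ref{alg} trains all layers jointly. We normalize $M=1$ and use the smoothed losses $J_j(t)=\frac1{2\eps}\int_{-\eps}^\eps J(t+r,y_j)\,dr$. Each derivative $J_j'(t)$ takes two evaluations of $J$.

\begin{algorithm}[ht]
\caption{Lossless Convexified Training}\label{alg}
\textbf{Input:} Training set $(\xi_j,y_j)_{j=1}^m$; architecture; $\eta\in(0,1]$.
\begin{algorithmic}[1]
\State Set $\gamma=\eta/(7+4C_1)$ and $\eps=\gamma/\sqrt m$. Let $\cF'$ be the polynomial class of Lemma~\ref{lem:surrogate}.
\State Let $b$ be a uniform bound, independent of $m,n,F$, on $\cE:=\cF'+\mathcal B+\cE_\gamma$.
\State Augment each $\xi_j$ independently to $z_j$. Set $g_0=0$ and $t_*=\lceil8b^2/\eps^2\rceil$.
\For{$t=0,\dots,t_*-1$}
\State Set $\alpha_j=-J_j'(g_t(z_j))/m$ for all $j$.
\State Call the oracles of Lemmas~\ref{lem:poly} and~\ref{lem:tail}, and let $e_t$ be the sum of their answers.
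\State Set $g_{t+1}=(1-\lambda_t)g_t+\lambda_te_t$, where $\lambda_t=2/(t+2)$.
\EndFor
\end{algorithmic}
\textbf{Output:} $\hat g=g_{t_*}$, evaluated on a new input with a fresh augmentation.
\end{algorithm}

\subsection{Time Complexity and Limitations}
We count operations on real numbers, with eigendecompositions, elementary functions and the loss as primitives. Constants that depend only on the architecture and $\eta$ are built into the algorithm. There are $O(m)$ iterations, with an implied constant of this kind, so the total time is $C_\eta(mnF)^{C}$ with $C$ independent of $\eta$.

These constants are very large, and we make no claim of practicality. Under a lattice assumption, a superpolynomial dependence on the norm bound is unavoidable already for one sigmoid neuron \citep{sss}. The predictor is improper and randomized. Its risk includes the expectation over the fresh augmentation.

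\subsection{Convergence and Generalization Error}
\begin{theorem}\label{thm:main}
Fix an analytic architecture and $\eta\in(0,1]$. For every $m,n,F$, every distribution and every convex $M$-Lipschitz loss, the output of Algorithm~\ref{alg} satisfies
\[
\E\,\mathcal L(\hat g)\le\inf_{f\in\cF}\mathcal L(f)+2M\,\Rad_m(\cF)+\frac{\eta M}{\sqrt m}.
\]
Moreover, $\hat g$ is uniformly within $\eta$ of a member of $\conv\cF$, and $\Rad_m(\cF)\le C'/\sqrt m$. Training and prediction take time $C_\eta(mnF)^C$. The constants $C,C'$ depend only on the architecture, and $C_\eta$ also on $\eta$. If all activations are entire, $C$ is absolute.
\end{theorem}

\begin{proof}
Assume $M=1$. Fix $f=\bar h\in\cF$. Let $h'$ be the polynomial network with the same weights, and put $\tau=h-h'$ and $\tilde f=\bar h'+\tilde\tau$. Lemma~\ref{lem:tail}(a) gives
\begin{equation}\label{eq:one}
\mathcal L(\tilde f)\le\mathcal L(f)+2\gamma/\sqrt m.
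\end{equation}

\emph{Optimization.} Each $J_j$ is convex and satisfies $J(\cdot,y_j)\le J_j\le J(\cdot,y_j)+\eps$. Its derivative is bounded by one and is $(1/\eps)$-Lipschitz. Let $G(g)=\frac1m\sum_jJ_j(g(z_j))$ and $\Delta_t=G(g_t)-G(\tilde f)-\eps$. The oracle of Lemma~\ref{lem:poly} has no additive error, as its proof shows. Hence \eqref{eq:oracle} and convexity give
\[
\sum_j\alpha_j(e_t-g_t)(z_j)\ge\sum_j\alpha_j(\tilde f-g_t)(z_j)-\eps\ge\Delta_t.
\]
Smoothness then gives $\Delta_{t+1}\le(1-\lambda_t)\Delta_t+2b^2\lambda_t^2/\eps$. By induction, $\Delta_t\le8b^2/(\eps(t+2))$ for $t\ge1$. Therefore
\begin{equation}\label{eq:two}
\hat{\mathcal L}(\hat g)\le\hat{\mathcal L}(\tilde f)+3\eps.
\end{equation}

\emph{Generalization.} Since $\lambda_0=1$, we have $\hat g\in\conv\cE$. The class $\cE$ does not depend on the data, and the pairs $(z_j,y_j)$ are i.i.d. Symmetrization and contraction yield
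\begin{equation}\label{eq:three}
\E\,\mathcal L(\hat g)\le\E\,\hat{\mathcal L}(\hat g)+2\Rad_m(\cE).
\end{equation}
Lemma~\ref{lem:surrogate} gives $\cF'\subseteq\cF+\mathcal Z_\gamma$. Thus $\cE$ lies in the sum of $\cF$ and the $(1+2C_1)\gamma$-small class $\mathcal Z_\gamma+\mathcal B+\cE_\gamma$. This proves the uniform approximation claim, and also
\[
\Rad_m(\cE)\le\Rad_m(\cF)+(1+2C_1)\gamma/\sqrt m.
\]
Combining this with \eqref{eq:one}--\eqref{eq:three} bounds $\E\mathcal L(\hat g)-\mathcal L(f)$ by $2\Rad_m(\cF)+(7+4C_1)\gamma/\sqrt m$. Take the infimum over $f$.

Finally, $\cF\subseteq4B\mathcal Z_{1/2}$, so $c(\cF)\le2BC_1$. The running time follows from Lemmas~\ref{lem:poly} and~\ref{lem:tail}(c).
\end{proof}

Appendix~\ref{app:gcn} derives explicit bounds for GCNs.

\begin{corollary}\label{cor:gcn}
Let $\sigma$ be real-analytic on $\R$. The following expected excess risks are attained in polynomial time.
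\begin{enumerate}
\item[(a)] Consider the two-layer binary model of \citet{cas}, with linear pooling $\pi$, filter columns of norm at most $R_1$, and all rows of $\cS^k\cX$ in the unit ball. No other condition on $\cS$ is needed. If $\sigma$ is $\lambda$-Lipschitz on $[-(K+1)R_1,(K+1)R_1]$, the bound is
\[
M\big(4\lambda(K+1)R_1+\eta\big)/\sqrt m.
\]
\item[(b)] For the class \eqref{eq:gcn}, if $\sigma$ is $\lambda$-Lipschitz and $\sigma(0)=0$, the bound is
\[
M\Big(2(\lambda R)^L\big(1+\sqrt{2(L+1)\log(2K+2)}\big)+\eta\Big)\big/\sqrt m.
\]
\end{enumerate}
\end{corollary}

\section{LOWER BOUNDS}
Three lower bounds put the theorem in context. They use standard testing and parity arguments on single-node graphs, and are proved in Appendix~\ref{app:lower}. The first shows that Corollary~\ref{cor:gcn}(b) is nearly optimal even among inefficient learners.

\begin{proposition}\label{prop:minimax}
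Let $\sigma=\tanh$, $R\ge2$, $\min(m,F)\ge R^{2L}$, and $J(t,y)=|t-y/3|$. Every learner has expected excess risk at least $R^L/(50\sqrt m)$ over $\cF_{\rm gcn}$ for some distribution.
\end{proposition}

The second shows that no choice of kernel makes the radius of an enclosing RKHS ball polynomial.

\begin{proposition}\label{prop:kernel}
Let $\sigma=\sin$, $L=1$ and $F=\lfloor2R/\pi\rfloor\ge1$. For every kernel with diagonal at most one, there is a distribution on which some GCN has zero absolute loss, while every function of RKHS norm at most $B$ has absolute loss at least $1-B\,2^{-(F-1)/2}$.
\end{proposition}

The third concerns the hypothesis of analyticity. A statistical query (SQ) learner sees only expectations of $[-1,1]$-valued functions, up to a tolerance. The result applies to this model only, and we do not claim that Algorithm~\ref{alg} belongs to it.

\begin{proposition}\label{prop:sq}
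Let $\sigma:\R\to\R$ be continuous but not real-analytic, and let $L=1$. For some fixed $R$, no SQ learner attains excess absolute loss $\eps$ over $\cF_{\rm gcn}$ with probability $2/3$ on all distributions, using $\poly(F,1/\eps)$ queries of tolerance $1/\poly(F,1/\eps)$.
\end{proposition}

\section{CONCLUSION}
For analytic message-passing architectures, the Rademacher guarantee of exact training can be reached in polynomial time, up to an arbitrarily small multiple of $m^{-1/2}$. The large constants of kernel relaxations thus affect only the running time. It remains open to make that time practical, to treat vector-valued losses, and to handle deep networks whose shifts are bounded only in spectral norm.

\begin{thebibliography}{99}\small
\bibitem[Bach(2017)]{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 2017.
\bibitem[Barron(1993)]{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inf. Theory}, 1993.
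\bibitem[Bartlett and Mendelson(2002)]{bm} P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
\bibitem[Ben-David and Simon(2000)]{bds} S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. \emph{NIPS}, 2000.
\bibitem[Beurling(1970)]{beurling} A. Beurling. On analytic extension of semigroups of operators. \emph{J. Funct. Anal.}, 1970.
\bibitem[Blum et al.(1994)]{blum} A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. \emph{STOC}, 1994.
\bibitem[Chandrasekaran et al.(2025)]{ckls} G. Chandrasekaran, A. Klivans, L. L. Lee and K. Stavropoulos. Learning neural networks with distribution shift: efficiently certifiable guarantees. arXiv:2502.16021.
\bibitem[Chen et al.(2026)]{cdks} J. Chen, C. Donnat, O. Klopp and J. Schmidt-Hieber. Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
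\bibitem[Cohen et al.(2026)]{cas} S. Cohen, N. Agmon and U. Shaham. Convexified message-passing graph neural networks. \emph{AISTATS}, 2026. arXiv:2505.18289.
\bibitem[de la Vega et al.(2005)]{dkkv} W. F. de la Vega, M. Karpinski, R. Kannan and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. \emph{STOC}, 2005.
\bibitem[Du et al.(2019)]{du} S. Du, K. Hou, B. P\'oczos, R. Salakhutdinov, R. Wang and K. Xu. Graph neural tangent kernel. \emph{NeurIPS}, 2019.
\bibitem[Garg et al.(2020)]{gjj} V. Garg, S. Jegelka and T. Jaakkola. Generalization and representational limits of graph neural networks. \emph{ICML}, 2020.
\bibitem[Geerts and Reutter(2022)]{gr} F. Geerts and J. Reutter. Expressiveness and approximation properties of graph neural networks. \emph{ICLR}, 2022.
\bibitem[Goel et al.(2017)]{gkkt} S. Goel, V. Kanade, A. Klivans and J. Thaler. Reliably learning the ReLU in polynomial time. \emph{COLT}, 2017.
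\bibitem[Golowich et al.(2018)]{grs} N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem[Kiani et al.(2024)]{kiani} B. Kiani, T. Le, H. Lawrence, S. Jegelka and M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869.
\bibitem[Ledoux and Talagrand(1991)]{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Shalev-Shwartz et al.(2010)]{sss} S. Shalev-Shwartz, O. Shamir and K. Sridharan. Learning kernel-based halfspaces with the zero-one loss. \emph{COLT}, 2010.
\bibitem[Zhang(2002)]{tz} T. Zhang. Covering number bounds of certain regularized linear function classes. \emph{JMLR}, 2002.
\bibitem[Zhang et al.(2015)]{zlwj} Y. Zhang, J. Lee, M. Wainwright and M. Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948.
\bibitem[Zhang et al.(2016)]{zlj} Y. Zhang, J. Lee and M. Jordan. $\ell_1$-regularized neural networks are improperly learnable in polynomial time. \emph{ICML}, 2016.
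\bibitem[Zhang et al.(2017)]{zlw} Y. Zhang, P. Liang and M. Wainwright. Convexified convolutional neural networks. \emph{ICML}, 2017.
\end{thebibliography}

\appendix

\section{RULES FOR RADEMACHER COMPLEXITY}
The complexity $c$ is subadditive under sums, and unchanged by negation and by countable convex combinations. For classes containing zero, the complexity of a countable union is at most the sum of the complexities. Linear functions with weights and features in unit balls have $c\le1$. We use four further standard facts.

\textbf{Contraction.} Composing with $\lambda$-Lipschitz maps, which may depend on the point, multiplies the Rademacher average by at most $\lambda$. If $\sigma$ is $\lambda$-Lipschitz, $\sigma(0)=0$ and $t>0$, then also
\[
\E\exp\Big(t\sup_g\sum_j\varsigma_j\sigma(g(z_j))\Big)\le\E\exp\Big(t\lambda\sup_g\sum_j\varsigma_jg(z_j)\Big).
\]
Both statements follow from inequality (4.20) of \citet{lt}.

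\textbf{Products.} If $\cE,\cE'$ are bounded by $b,b'$, then $c(\cE\cdot\cE')\le2(b'c(\cE)+b\,c(\cE'))$. To see this, scale to $b=b'=1$, write $gg'=\frac14(g+g')^2-\frac14(g-g')^2$, and apply contraction.

\textbf{Unions.} A union of $N$ classes $\cE_l$, each bounded by $b$, has complexity at most $\max_lc(\cE_l)+b\sqrt{2\log N}$. Indeed, by bounded differences each normalized supremum is subgaussian around its mean with variance proxy $b^2$.

\textbf{Averaging.} Suppose $\tilde g(z)=\E[\beta g(u)]$, where $|\beta|\le1$ and the law of $(\beta,u)$ depends on $z$ but not on $g$. Then $c(\{\tilde g:g\in\cE\})\le c(\cE)$. Draw $(\beta_j,u_j)$ independently for each $z_j$, move the expectation outside the supremum, and remove $\beta_j$ by contraction.

\section{THE ORACLE FOR POLYNOMIAL ACTIVATIONS}\label{app:poly}
Call a pattern \emph{linear} if all its marks are linear. Evaluating a linear pattern $T$ with the vectors $\varphi$ at its marks, and with tensor products in place of products, gives a feature map $\varphi_T$ of norm at most one. The atoms of $T$ are $\ip{w_1\otimes\dots\otimes w_d}{\varphi_T}$, where $d$ is the number of marks.

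\begin{proof}[Proof of Lemma~\ref{lem:poly}]
In this proof, ``bounded'' means bounded in terms of the architecture and $\gamma$.

\emph{Expansion.} Multiplying out a polynomial network writes it as $\sum_{T\in\mathcal T}\ip{\theta_T}{\varphi_T}$, where $\mathcal T$ is a fixed finite set of linear patterns over $\{x\}$. Its pooled value is $\ip\theta{\phi(\xi)}$, where $\theta=(\theta_T)_T$, $\phi=(\bar\varphi_T)_T$ and $\|\phi\|\le\sqrt{|\mathcal T|}$. On coefficient vectors, a sum acts by addition, a shift relabels blocks, and a product takes tensor products of blocks. These linear and bilinear maps have norms bounded independently of $F$. So all coefficient vectors are bounded, and gates are Lipschitz on them. Set $\gamma'=\gamma/\sqrt{|\mathcal T|}$ and $\mathcal B=\{\ip u\phi:\|u\|\le\gamma'\}$. This class is $\gamma$-small.

\emph{Sparsification.} In a Hilbert space, a convex combination of vectors of norm at most $B$ is within $B/\sqrt r$ of an average of $r$ of them. This is Maurey's lemma, proved by independent sampling. Call a network \emph{sparse} if each use of rule 2 is an average of $r$ signed terms. By induction over the architecture, every coefficient vector is within $O(r^{-1/2})$ of that of a sparse network. Fix $r$ so that this distance is at most $\gamma'/2$.

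A sparse network is specified by one of boundedly many discrete choices and by boundedly many input vectors $w_1,\dots,w_q$ in the unit ball. Each block $\theta_T$ is a combination of tensors $w_{l_1}\otimes\dots\otimes w_{l_d}$. The coefficients are bounded and depend only on the discrete choice.

\emph{Dimension reduction.} Let $Z=\sum_j\alpha_j\phi(\xi_j)$. If $Z=0$, any network is a valid answer. Otherwise rescale to $\|Z\|=1$. For each block $Z_T$ and each of its modes, flatten $Z_T$ to a matrix with $F$ rows. Each flattening has at most $\kappa^{-2}$ singular values above $\kappa$. Let $V\subseteq\R^F$ be the span of all corresponding left singular vectors.

Contracting $Z_T$ in any mode with a vector of norm at most one that is orthogonal to $V$ leaves a tensor of norm at most $\kappa$. By telescoping, projecting all $w_l$ onto $V$ changes $\ip{w_{l_1}\otimes\dots\otimes w_{l_d}}{Z_T}$ by at most $d\kappa$. Rounding them to a $\kappa$-net of the unit ball of $V$ costs another $d\kappa$. Choose the constant $\kappa$ so that $\ip\theta Z$ changes by at most $\gamma'/2$ in total.

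There are now boundedly many candidate networks. The best one satisfies $\ip{\hat\theta}Z\ge\sup_\theta\ip\theta Z-\gamma'$. Return $\ip{\hat\theta+\gamma'Z}\phi\in\cF'+\mathcal B$. It satisfies \eqref{eq:oracle} with no additive error.

\emph{Running time.} The tensors need not be formed. For $F\times F$ matrices $A_l$, the number
\[
\ip{\bar\varphi_T(\xi)}{(A_1\otimes\dots\otimes A_d)\bar\varphi_T(\xi')}
\]
is computed by recursion over $T$ on matrices indexed by pairs of sites. Mark $l$ gives $\cX A_l\cX'^\top$, products are entrywise, an edge maps $H$ to $\cS_kH\cS_k'^\top$, and pooling gives $\pi^\top H\pi'$. Taking all $A_l=I$ yields $\|Z\|$ and $\ip Z{\phi(\xi)}$. Taking one $A_l$ to be a matrix unit yields the $F\times F$ Gram matrices of the flattenings. Candidates are evaluated by forward passes. All exponents involved are absolute.
\end{proof}

\section{APPROXIMATION IN THE PATTERN ALGEBRA}\label{app:surrogate}
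The norm $\|\cdot\|_{\cD,\rho}$ dominates the supremum norm. The signals of finite norm form a complete space, since representations of the terms of an absolutely convergent series can be concatenated. Gluing two patterns at their roots multiplies atoms and adds sizes. So this space is a commutative Banach algebra, whose unit is the atom of size zero. Conjugation is an isometry, and $\|\cS_kh\|_{\cD,\rho}\le e^\rho\|h\|_{\cD,\rho}$. Enlarging $\cD$ or decreasing $\rho$ does not increase the norm. Point evaluations are continuous homomorphisms, so exponentials, inverses and integrals in the algebra agree with the pointwise ones.

\begin{lemma}\label{lem:linear}
Given $\cD$, $\rho\in(0,1]$ and $B,\eps>0$, there are a feature map $\varphi'$ with a nonzero constant coordinate and a constant $B_1$ such that every real $h$ with $\|h\|_{\cD,\rho}\le B$ has a real decomposition
\[
h=\ip a{\varphi'}+\tau,\qquad\|a\|\le B_1,\quad\|\tau\|_{\cD,\rho/2}\le\eps.
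\]
The constant coordinate and $B_1$ depend only on $K,|\cD|,\rho,B,\eps$. If $\cD$ is computable in polynomial time, so is $\varphi'$.
\end{lemma}
\begin{proof}
Take a representation of $h$ of cost at most $2B$. Its atoms of size above $s_0$ contribute at most $2Be^{-\rho s_0/2}$ in the norm $\|\cdot\|_{\cD,\rho/2}$. Choose $s_0$ so that this is at most $\eps/2$.

In the other atoms, expand each exponential mark as a power series, and split each complex linear form into its real and imaginary parts. One atom becomes a series of atoms of linear patterns with
\[
\sum|\text{coefficient}|\,e^{\text{size}}\le e^{s_0}(e^{2e})^{s_0}\le e^{7s_0}.
\]
Dropping the terms of size above $s_1$ therefore costs at most $2Be^{7s_0-s_1/2}$ in total. Choose $s_1$ so that this is at most $\eps/2$.

Let $\varphi'$ be the concatenation of the maps $\varphi_T$ over the $N_1$ linear patterns of size at most $s_1$, divided by $\sqrt{N_1}$. The retained terms sum to $\ip a{\varphi'}$ with $\|a\|\le2Be^{7s_0}\sqrt{N_1}$. Now take real parts. The pattern of size zero supplies the constant coordinate. The tensors have bounded order, so they can be computed explicitly in polynomial time.
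\end{proof}

\begin{lemma}\label{lem:calculus}
Let $\sigma$ be holomorphic near $Q=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,I)\le4\eps\}$, where $I$ is a compact real interval. Given $\cD$, $\rho\in(0,1]$ and $B$, there are $\cD'=\cD\cup\{\varphi'\}$, $\rho'\in(0,\rho]$ and $C$ with the following property, where $\|\cdot\|'=\|\cdot\|_{\cD',\rho'}$. If $h$ takes values in $I$, $\|h\|_{\cD,\rho}\le B$, $\|h-h'\|'\le\eps/6$, and $p$ is a polynomial, then
\[
\|\sigma(h)\|'\le C,\qquad\|\sigma(h)-p(h')\|'\le C\Big(\|h-h'\|'+\max_Q|\sigma-p|\Big).
\]
\end{lemma}
\begin{proof}
Write $h=u+\tau$ with $u=\ip a{\varphi'}$ as in Lemma~\ref{lem:linear}. Fix $\zeta\in\partial Q$. Since $I$ is convex, there is a unit complex number $\kappa$ with $\re\kappa(\zeta-t)\ge4\eps$ for all $t\in I$. Put $v=3\eps-\kappa(\zeta-u)$. As $|\tau|\le\eps$, we have $\re v\le0$ everywhere. Using the constant coordinate, $v=\ip w{\varphi'}$ with $\|w\|\le B_2$, where $B_2$ does not depend on $h$ or $\zeta$.

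Set $\rho'=\min(\rho/2,\eps/B_2)$. For $t>0$, the signal $e^{tv}$ is a product of $\lceil tB_2\rceil$ equal exponential marks. Hence $\|e^{tv}\|'\le e^{1+\eps t}$. Also $\|e^{t\kappa\tau}\|'\le e^{\eps t}$. Since $-\kappa(\zeta-h)=-3\eps+v+\kappa\tau$, we obtain
\[
\|(\zeta-h)^{-1}\|'=\Big\|\kappa\int_0^\infty e^{-t\kappa(\zeta-h)}\,dt\Big\|'\le\int_0^\infty e^{1-\eps t}\,dt\le\frac3\eps .
\]
A Neumann series gives $\|(\zeta-h')^{-1}\|'\le6/\eps$. By the resolvent identity, the two inverses differ by at most $18\eps^{-2}\|h-h'\|'$. All values of $h$ and $h'$ lie in the interior of $Q$, so
\[
\sigma(h)=\frac1{2\pi\ii}\oint_{\partial Q}\sigma(\zeta)(\zeta-h)^{-1}d\zeta,\qquad
p(h')=\frac1{2\pi\ii}\oint_{\partial Q}p(\zeta)(\zeta-h')^{-1}d\zeta.
\]
Both estimates follow, the second after writing $p=\sigma+(p-\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
For each occurrence of an activation, choose $Q$ as in Lemma~\ref{lem:calculus}. Since $Q$ is convex, Runge's theorem provides a polynomial within any prescribed $\nu>0$ of $\sigma$ on $Q$. Replacing $p(\zeta)$ by $(p(\zeta)+\overline{p(\bar\zeta)})/2$ makes its coefficients real.

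Start from $\cD=\{x\}$ and $\rho=1$, and process the finitely many elementary operations of the architecture in order. We maintain the following claim for some constant $B$: at every position processed so far and for all weights, the original signal has norm at most $B$, and it differs from its polynomial counterpart by at most $B\nu$ in norm once $\nu$ is small enough.

Inputs and constants satisfy the claim. Rule 2 preserves it at any width, by the triangle inequality. Sums, products and shifts preserve it with a larger $B$. At an activation, apply Lemma~\ref{lem:calculus}. The new $\cD$ and $\rho$ depend on the bound for the original signals but not on $\nu$, and the change preserves all earlier estimates. At the end, take $\nu$ small enough that $B\nu<\gamma$.

If the activations are entire, work in the algebra with linear marks over $\{x\}$. In any Banach algebra, an entire function is bounded and Lipschitz on bounded sets, and its Taylor polynomials converge uniformly there. The same induction applies without changing $\cD$ or $\rho$.
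\end{proof}

\section{THE SEMIDEFINITE RELAXATION}\label{app:atom}
\begin{lemma}\label{lem:sdp}
Let $\chi$ take values in a real Euclidean unit ball, and let $b\in(0,1]$. The class
\[
\mathcal Q=\{\min(\chi^\top W\chi,b^2):W\succeq0,\ \tr W\le1\}
\]
satisfies $c(\mathcal Q)\le3b$.
\end{lemma}
\begin{proof}
For $G\sim N(0,W)$, we have $\sqrt{\chi^\top W\chi}=\sqrt{\pi/2}\,\E|\ip G\chi|$ and $\E\|G\|\le1$. Hence, for fixed signs,
\[
\sum_j\varsigma_j\sqrt{\chi_j^\top W\chi_j}\le\sqrt{\pi/2}\,\sup_{\|w\|\le1}\sum_j\varsigma_j|\ip w{\chi_j}|.
\]
By contraction, the square roots form a class of complexity at most $\sqrt{\pi/2}$. The map $t\mapsto\min(|t|,b)^2$ is $2b$-Lipschitz, and $2\sqrt{\pi/2}<3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atom}]
\emph{The class $\cE$.} For $k\ge0$, set
\[
b_k=\delta^{\lfloor k/2\rfloor},\qquad\chi_k=2^{-1/2}\big(\Psi\otimes\psi^{\otimes\lceil k/2\rceil},\ \psi^{\otimes\lfloor k/2\rfloor}\big).
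\]
Let $\mathcal Q_k$ be the class of Lemma~\ref{lem:sdp} for $\chi_k$ and $b_k$. Let $\mathcal V$ consist of the functions
\[
e^{s\min(\ip{w_1}\psi,\delta)}\cos(s\ip{w_2}\psi+\vartheta),\qquad w_1,w_2\text{ real},\quad\|w_1\|,\|w_2\|\le2,\quad\vartheta\in\tfrac\pi2\mathbb Z.
\]
Define $\cE$ as the set of finite sums $\sum_k\frac{s^k}{k!}\sum_{r=1}^8V_{kr}\,q_{kr}$ with $V_{kr}\in\mathcal V$ and $q_{kr}\in\mathcal Q_k$.

The first factor in $\mathcal V$ is bounded by $e^{s\delta}$ and has complexity at most $2se^{s\delta}$. The second has complexity at most $2s+\sqrt{2\log4}\le4s$. The product rule gives $c(\mathcal V)\le12se^{s\delta}$. Applied again, it shows that $\mathcal V\cdot\mathcal Q_k$ is $30se^{s\delta}b_k$-small. Since $\sum_ks^kb_k/k!\le\delta^{-1/2}e^{s\sqrt\delta}$ and $\delta\le\sqrt\delta$, the class $\cE$ is $D_s$-small.

A member of $\cU$ is a product of a linear form, a function $e^{s\min(\ip{\re w}\psi,0)}$ and a cosine. All three are bounded by one, and their classes have complexities at most $1$, $s$ and $4s$. So $\cU$ is $22s$-small, and hence $D_s$-small.

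\emph{A list of centers.} Let $\psi_1,\dots,\psi_N$ be the features of the given points. List all sums of at most $\lceil2/\delta^2\rceil$ vectors of the form $\delta\theta'\psi_j/\sqrt2$ with $\theta'\in\{\pm1,\pm\ii\}$, and keep those of norm at most $2$. For every $\|w\|\le1$, the list contains $w_0$ such that $v=w-w_0$ satisfies
\begin{equation}\label{eq:center}
\|v\|\le1,\qquad|\ip v{\psi_j}|\le\delta\quad\text{for all }j.
\end{equation}
Indeed, start from $w_0=0$. If $|\ip v{\psi_j}|>\delta$, choose $\theta'$ with $\re(\overline{\theta'}\ip v{\psi_j})>\delta/\sqrt2$, and add $\delta\theta'\psi_j/\sqrt2$ to $w_0$. Each step decreases $\|v\|^2$ by more than $\delta^2/2$. So the process stops within $2/\delta^2$ steps, with $\|w_0\|\le2$.

\emph{Expansion around a center.} Fix a member of $\cU$ and a center satisfying \eqref{eq:center}. Then
\[
\theta\ip a\Psi e^{s\ip w\psi}=\theta e^{s\ip{w_0}\psi}\sum_{k\ge0}\frac{s^k}{k!}\,Y_kY_k',\qquad Y_k=\ip a\Psi\ip v\psi^{\lceil k/2\rceil},\quad Y_k'=\ip v\psi^{\lfloor k/2\rfloor}.
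\]
The real and imaginary parts of $Y_k$ are linear forms in $\Psi\otimes\psi^{\otimes\lceil k/2\rceil}$ with weights of norm at most one. The same holds for $Y_k'$ and $\psi^{\otimes\lfloor k/2\rfloor}$. All four parts are bounded by $b_k$ at the given points. Expand $Y_kY_k'$ into four real products, and apply $yy'=(\frac{y+y'}2)^2-(\frac{y-y'}2)^2$ to each. This gives
\[
Y_kY_k'=\sum_{r=1}^8\theta_r\ip{u_{kr}}{\chi_k}^2.
\]
Here the $\theta_r\in\{\pm1,\pm\ii\}$ are fixed, the $u_{kr}$ are real with $\|u_{kr}\|\le1$, and $|\ip{u_{kr}}{\chi_k}|\le b_k$ at the given points.

At these points we also have $\re\ip{w_0}\psi\le\delta$. So $\re(\theta\theta_re^{s\ip{w_0}\psi})$ agrees there with a member $V_r$ of $\mathcal V$ that is determined by $(w_0,\theta,r)$. Truncating at $k_*=O(s+\log(1/\eps))$ changes each value by at most $e^s\sum_{k>k_*}s^k/k!\le\eps/2$.

\emph{The oracle.} For each listed $w_0$, each $\theta$, each $k\le k_*$ and each $r$, solve
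\[
\max_W\ \sum_j\alpha_jV_r(z_j)\,\chi_k(z_j)^\top W\chi_k(z_j)\quad\text{subject to}\quad W\succeq0,\ \ \tr W\le1,\ \ \chi_k(z_j)^\top W\chi_k(z_j)\le b_k^2\ \ \forall j
\]
to accuracy $\eps e^{-s}/16$. We may restrict $W$ to the span of the $\chi_k(z_j)$, whose Gram matrix is known. The feasible set is bounded and contains a ball of radius $b_k^2/(4N)$ around $b_k^2I/(2N)$. Hence the ellipsoid method finds a feasible solution of this accuracy in polynomial time.

For each $(w_0,\theta)$, the solutions define a member of $\cE$, which can be evaluated through inner products. Return the best one. For the pair $(w_0,\theta)$ belonging to our fixed member of $\cU$, the matrices $u_{kr}u_{kr}^\top$ are feasible. The total loss is therefore at most $\eps/2+8e^s\cdot\eps e^{-s}/16=\eps$.
\end{proof}

\section{SAMPLING THE PATTERNS}\label{app:tail}
\begin{proof}[Proof of Lemma~\ref{lem:tail}]
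\emph{Placements.} A placement of $T$ maps its vertices to the sites of $\xi$. Draw one from the root downward. The root goes to site $i$ with probability $|\pi_i|$. If a vertex is at $i$, its child along an edge $\cS_k$ goes to $j$ with probability $|[\cS_k]_{ij}|$. Let $\beta$ be the product of the signs of the entries used. With any leftover probability, set $\beta=0$ and use an arbitrary placement. The pooled value of an atom is then the expectation of $\beta$ times the product of its marks at their sites.

Let $s=\max(|T|,1)$. On pairs of an input and a placement, let $\Psi$ be the tensor product of the features at the linear marks. Let $\psi$ be the concatenation of the features at the exponential marks, divided by $\sqrt s$. The product of the marks is $\ip a\Psi e^{s\ip w\psi}$, where $a$ is the tensor product of the linear weights and $w$ is the concatenation of the exponential weights divided by $\sqrt s$. Lemma~\ref{lem:atom} with $\delta=\rho^2/16$ thus provides classes $\cU_T$ and $\cE_T$.

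Put $s_*=\lceil\log m/(2\rho)\rceil$. The augmentation $\omega$ consists of $m$ independent signed placements of every pattern of size at most $s_*$. For a function $g$ of placements, write $g^\circ(\xi)$ for the expectation of $\beta g$, and $\tilde g(\xi,\omega)$ for its average over the $m$ samples.

\emph{(a)} Let $\tau$ be real with norm below $\gamma$. Take real parts in a representation of cost below $\gamma$, and split each coefficient into its real and imaginary parts. This gives
\[
\bar\tau=\sum_t\mu_te^{-\rho|T_t|}g_t^\circ,\qquad g_t\in\cU_{T_t},\quad\mu_t\ge0,\quad\sum_t\mu_t\le2\gamma.
\]
Define $\tilde\tau=\sum_{t:|T_t|\le s_*}\mu_te^{-\rho|T_t|}\tilde g_t$. Since $|g_t|\le1$, a retained term has $\E|\tilde g_t-g_t^\circ|\le m^{-1/2}$. An omitted term has $e^{-\rho|T_t|}\le m^{-1/2}$. This proves (a).

\emph{(b)} Define
\[
\cE_\gamma=\{2\gamma e^{-\rho|T|}\tilde g:\ |T|\le s_*,\ g\in\cE_T\}.
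\]
Apply the averaging rule to each pattern, the union rule to the at most $C_0^s$ patterns of size $s$, and then sum over $s$. It follows that $\cE_\gamma$ is $C_1\gamma$-small with
\[
C_1=2\sum_{s\ge0}e^{-\rho s}D_{\max(s,1)}\big(1+\sqrt{2s\log C_0}\big).
\]
The series converges because $2\sqrt\delta=\rho/2$. The same estimate applies to $\{2\gamma e^{-\rho|T|}g^\circ:g\in\cU_T\}$, taken over all patterns. The countable convex hull of this class contains $\mathcal Z_\gamma$.

\emph{(c)} For a fixed $T$, the sum $\sum_j\alpha_j\tilde g(z_j)$ is a weighted sum of values of $g$ at $m^2$ placements, with weights of $\ell_1$-norm at most one. Run the oracle of Lemma~\ref{lem:atom} for every $T$ with $|T|\le s_*$, and return the best of the scaled answers. Each $\tilde\tau$ is a countable convex combination of functions $2\gamma e^{-\rho|T|}\tilde g$ with $g\in\cU_T$. So the error is at most $2\gamma\eps\le\eps$. There are at most $2C_0^{s_*}=\poly(m)$ patterns. Inner products of $\Psi$ and $\psi$ are products and sums of inner products of dictionary features.

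If only linear marks occur, take $\cE_T=\cU_T=\{\ip a\Psi:\|a\|\le1\}$, which is $1$-small. Its oracle normalizes the weighted sum of the features. The arguments above hold with $D_s=1$. For $\rho=\log C_0$ there are $O(\sqrt m)$ patterns, so the exponent is absolute.
\end{proof}

\section{PROOF OF COROLLARY \ref{cor:gcn}}\label{app:gcn}
For (a), use the concatenated rows of $\cX,\cS\cX,\dots,\cS^K\cX$, divided by $\sqrt{K+1}$, as features. The score becomes a difference of two pooled neurons with weights of norm at most $(K+1)R_1$. By contraction and averaging, this class has complexity at most $2\lambda(K+1)R_1$. Apply Theorem~\ref{thm:main}.

For (b), we use the exponential peeling argument of \citet{grs}. Let
\[
A_\ell(t)=\sup_{(\xi_j,i_j)_{j\le m}}\E\exp\Big(t\sup_{h\in\cC_\ell}\sum_j\varsigma_jh(\xi_j,i_j)\Big).
\]
The rows of $\cS_k$ and the vector $\pi$ are convex combinations of signed coordinate vectors. By Jensen's inequality and the symmetry of the signs, $A_\ell(t)$ also bounds the expectation with $h$ replaced by any one of $\pm\cS_kh$ or $\pm\bar h$. Contraction therefore gives $A_\ell(t)\le(2K+2)A_{\ell-1}(\lambda Rt)$. Bounded differences give $A_0(t)\le\exp(t\sqrt m+t^2m/2)$. With $\Lambda=(\lambda R)^L$, we obtain
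\[
\exp\big(tm\Rad_m(\cF_{\rm gcn})\big)\le2A_L(t)\le(2K+2)^{L+1}\exp\big(t\Lambda\sqrt m+t^2\Lambda^2m/2\big).
\]
Optimizing over $t>0$ gives $\Rad_m(\cF_{\rm gcn})\le\Lambda\big(1+\sqrt{2(L+1)\log(2K+2)}\big)/\sqrt m$. Apply Theorem~\ref{thm:main}. \qed

\section{PROOFS OF THE LOWER BOUNDS}\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $d=\lfloor R^{2L}\rfloor$ and $\beta=\frac13\sqrt{d/m}$. For $v\in\{\pm1\}^d$, draw $x$ uniformly from $e_1,\dots,e_d$, and draw $y\in\{\pm1\}$ with $\E[y\mid e_i]=\beta v_i$.

Consider the width-one network with first weight $Rv/\sqrt d$ and later weights $R$. At $e_i$ it outputs $v_ia_L$, where $a_0=d^{-1/2}$ and $a_\ell=\tanh(Ra_{\ell-1})$. From $\tanh t\ge t/(1+t)$ we get $1/a_\ell\le1+1/(Ra_{\ell-1})$. Hence $1/a_L\le2+\sqrt d/R^L\le3$. So $\cF_{\rm gcn}$ contains the optimal predictor $e_i\mapsto v_i/3$. A prediction $t$ with $v_it\le0$ has conditional excess risk at least $\beta/3$.

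Flipping one $v_i$ changes the law of the sample by a Kullback--Leibler divergence of at most $3m\beta^2/d=1/3$. By Pinsker's inequality, the total variation distance is below $1/2$. For uniform $v$, each sign is therefore missed with probability at least $1/4$. The average excess risk is at least $\beta/12\ge R^L/(50\sqrt m)$.
\end{proof}

For $u\in\{\pm1\}^d$ and $A\subseteq\{1,\dots,d\}$, write $u_A=\prod_{i\in A}u_i$.

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $x=u/\sqrt F$ with $u$ uniform on $\{\pm1\}^F$. For odd $|A|$, we have $\sin(\frac\pi2\sum_{i\in A}u_i)=\pm u_A$, and the weight has norm at most $\pi F/2\le R$. Let $\varphi$ be the feature map of the kernel. By Bessel's inequality, one of the $2^{F-1}$ odd sets has $\|\E\,u_A\varphi(x)\|\le2^{-(F-1)/2}$. With $y=u_A$, every $f$ of norm at most $B$ satisfies $\E|f-y|\ge1-\E fy\ge1-B2^{-(F-1)/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sq}]
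Put $\Delta_k(a,b)=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(a+j(b-a)/k)$. We use the following theorem of \citet{beurling}. If $\sigma$ is continuous on $[-B,B]$, and for some $C$ and $r<2$ one has $|\Delta_k(a,b)|\le Cr^k$ for all $k\ge1$ and $a,b\in[-B,B]$, then $\sigma$ is analytic on $(-B,B)$.

Choose $B$ so that the conclusion fails, and let $H=\max(1,\max_{[-B,B]}|\sigma|)$. For every $c\in(0,1)$ there are then infinitely many $k$ for which some $a,b\in[-B,B]$ satisfy $2^{-k}|\Delta_k(a,b)|\ge2^{-ck}$. Fix such $k,a,b$, and set $\eps=2^{-ck}/(2H)$.

Let $u$ be uniform on $\{\pm1\}^{2k}$, let $x=(u/(2\sqrt k),1/\sqrt2)$, and let $y=u_A$ with $|A|=k$. The neuron
\[
\sigma\Big(\frac{a+b}2+\frac{b-a}{2k}\sum_{i\in A}u_i\Big)
\]
has weight norm at most $R:=3B$, and its correlation with $y$ is $2^{-k}\Delta_k(a,b)$. Multiplied by $\pm1/H$, it has absolute loss at most $1-2\eps$. A successful learner must therefore output a function whose clipping to $[-1,1]$ has correlation at least $\eps$ with $u_A$.

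As in \citet{blum}, answer each query as if $y$ were an independent uniform sign. By Parseval's identity, an answer with tolerance $t$ is invalid for at most $t^{-2}$ sets $A$. The output has correlation at least $\eps$ with at most $\eps^{-2}$ parities. There are $\binom{2k}k\ge2^k$ sets. Averaging over $A$ and the learner's randomness, success with $q$ queries requires $qt^{-2}+\eps^{-2}\ge\frac23\,2^k$. For any given polynomial bounds on $q$ and $1/t$, this fails when $c$ is small and $k$ is large.
\end{proof}

\end{document}
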